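# Long Acquisition Games with Overtaking: Unique Limit Payoffs and a One-Third Law for Perfect Threshold Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two equally fast agents that search for $M$ ordered locks, with no deadline. Every lock pays one to the first agent that contacts it, and an agent that falls behind may continue and overtake. An agent observes only its own contact times and whether each contact was the first. We study threshold strategies, in which an agent searches at full rate until it quits for good; the quitting time may depend on its whole private history. We show that perfect equilibria exist in this class. As $M\to\infty$ they all yield the same payoffs per lock, given by the unique solution of two scalar equations, and arbitrary rate control gains only $o(M)$ against them. With a common cost $\nu\in(0,1)$, the limiting share of the surplus destroyed by competition is positive and at most one third. The constant one third is sharp.

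## I. Introduction

We consider the lock acquisition games of Kavitha, Maheshwari and Altman [1]. Agents pay to run Poisson search clocks, and an agent that reaches a lock learns only whether it came first. Time-threshold equilibria are obtained in [1] for two agents and at most two locks. That paper asks about longer chains, and in particular about chains in which every lock carries a reward.

Singh and Kavitha [2] treat any number of agents and locks, with a reward at every lock. In both [1] and [2], however, an agent that loses the first lock can earn nothing later. Competition therefore ends at the first lock, and the rest of the chain is a single-agent problem.

We remove this rule, so that each lock goes to whoever reaches it first. The belief problem raised in [1] then appears in full. A trailing agent does not know how far behind it is. A leading agent does not know whether it is still being chased. The worth of a chase depends on when the opponent would later give up, which depends in turn on the opponent's beliefs.

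We determine the limiting equilibrium payoffs for two agents with equal maximal rates, costs $\nu_1,\nu_2\in(0,1)$ and no deadline. The solution concept is perfect equilibrium among history-dependent threshold strategies (Section II). No symmetry or Markov property is imposed.

- All these equilibria pay agent $i$ the amount $v_iM+o(M)$. The pair $(v_1,v_2)$ is the unique solution of two equations built from one single-agent stopping problem (Theorem 5).
- Up to $o(M)$, an agent gains nothing by slowing down or pausing. Nor does it need to remember what happened before it last lost the lead (Theorem 5).
- With a common cost $\nu$, each agent earns in the limit at least one third, and less than one half, of the monopoly profit. Both constants are sharp (Theorem 6).

Our approach is to cut the game at the changes of lead and to bound the value of taking the lead from above and below. Bounds for one agent restrict how long it chases, and this gives bounds for the other agent. A scaling inequality forces the bounds to meet, although we have no closed-form solution of the stopping problem.

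Races with a public score have a long literature [3], [4], and Deng, Fu, Li and Wu [5] characterize when long contests of that kind dissipate almost all the rent. Closest to our result are the war of information of Gul and Pesendorfer [6] and the evolving wars of attrition of Gieczewski [7]. There a publicly observed random state yields a unique equilibrium, and one third also appears as a limiting payoff in [6]. Here no state is public. Kocourek [8] studies a two-stage patent race with private progress.

Two ingredients of the proof have known sources. Iterating monotone bounds is standard for supermodular games [9]. The belief of a trailing agent is the law of a random walk conditioned to stay on one side of another walk. Mallein and Miłoś [10] study this object using correlation and monotonicity inequalities, and we use inequalities of the same type.

As an application, take two laboratories working through the same sequence of results. Each result is credited to the first finder, and a laboratory learns whether it was anticipated only when it submits.

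## II. Problem Description

Two agents must contact the locks $1,\dots,M$ in order. We write $i$ for an agent and $j$ for its opponent. The *works* $\xi^i_k$ are independent exponential variables of mean one. Agent $i$ controls a rate in $[0,1]$. It contacts lock $k$ when the integral of its rate since its previous contact reaches $\xi^i_k$.

**Information structure:** A contact is a *success* if the opponent has not yet contacted that lock, and a *failure* otherwise. The agent sees this flag at the contact. It sees nothing else about the opponent, and it may continue after a failure.

**Decision epochs and state:** An agent decides at time $0$ and at its own contacts. Its state is its private history of contact times and flags.

**Strategy:** A *rate strategy* chooses at every decision epoch, possibly at random, an open loop rate function to be used until the next contact. A *threshold strategy* draws at every epoch a threshold $\theta\in[0,\infty]$, whose law depends measurably on the history. The agent then searches at rate one, and quits for good if no contact occurs within time $\theta$. These are the time-threshold policies of [1], with randomization and unrestricted memory.

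**Rewards/Costs:** A success pays one. Agent $i$ pays $\nu_i\in(0,1)$ per unit of integrated rate, and we put $w_i=1-\nu_i$. The integrated rate is the compensator of the number of contacts, so we may instead charge $\nu_i$ per contact. The utility is
$$U^i=w_i\,E[\text{number of successes of }i]-\nu_i\,E[\text{number of failures of }i].$$

**Game Formulation:** To exclude incredible threats we use trembles, in the spirit of Selten [11]. In the *$\varepsilon$-game* both agents use threshold strategies, and every threshold law must give mass at least $\varepsilon$ to $\theta=\infty$.

We encode a threshold strategy by functions $q_k(x_1,\dots,x_k;f_1,\dots,f_{k-1})$. Here $q_k$ is the probability of making at least $k$ contacts when the agent's works are $x$ and its flags are $f$. We set $q_0=1$ and $q_{M+1}=0$, and use the weak topology of $L^2$ of the exponential law. A *perfect equilibrium* is a limit, along some sequence $\varepsilon\to0$, of Nash equilibria (NE) of $\varepsilon$-games.

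**Theorem 1 [Existence].** *For every $M$ a perfect equilibrium exists. Every perfect equilibrium is an NE among threshold strategies.*

**Proof:** The strategies of the $\varepsilon$-game give exactly the families in which, for $1\le k\le M$, $q_k$ is non-increasing in $x_k$ and $\varepsilon q_{k-1}\le q_k\le q_{k-1}$. The threshold law is recovered from $P(\theta\ge x_k)=q_k/q_{k-1}$. A strategy that remembers its earlier random draws also gives such a family. These families form a convex, weakly compact set.

The probability that the agents make exactly $k$ and $l$ contacts, with prescribed flags, is
$$E\big[H(\xi^1,\xi^2)\,(q^1_k-q^1_{k+1})\,(q^2_l-q^2_{l+1})\big],$$
where $H$ indicates that the flags agree with the contact times. Since $\xi^1$ and $\xi^2$ are independent, $H$ is a Hilbert–Schmidt kernel. The utilities are therefore bi-affine and jointly weakly continuous, as in [12].

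A game with convex compact strategy sets and continuous utilities, each affine in the agent's own strategy, has an NE [13]. Compactness gives a limit as $\varepsilon\to0$. Any such limit is an NE, because every threshold strategy is the limit of its versions with trembles. ∎

The same formula shows that the utility of a fixed rate strategy is weakly continuous in the opponent's $q$.

In an $\varepsilon$-game every private history has positive density. Indeed, the agents may tremble through all the locks, and every flag pattern is compatible with any given own works. Hence Bayes' rule determines the beliefs, and an NE strategy is optimal after Lebesgue-almost every history. Null sets of an agent's histories remain null under any deviation of its opponent, and we ignore them.

## III. One Chase Problem

We begin with an agent that has just fallen behind, facing a leader that never quits. There are $n$ locks left, numbered $0,\dots,n-1$, and the leader has just taken lock $0$.

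Let $X_0,\xi_1,\xi_2,\dots$ be the remaining works of the chaser, and $\eta_1,\eta_2,\dots$ those of the leader. All are independent exponential variables of mean one. The chaser's lag at lock $m$, and the first lock at which it would be ahead, are
$$X_m=X_0+\sum_{l\le m}(\xi_l-\eta_l),\qquad \zeta=\min\{m:X_m<0\}.$$

A *rule* is a random $\sigma\in\{0,\dots,n\}$, the number of contacts the chaser would make if all of them failed. We require $\{\sigma>m\}$ to be determined by $X_0,\xi_1,\dots,\xi_m$ and an independent random seed. A rule is *simple* if $\sigma\ge1$ and $\{\sigma>m\}$ is determined by $\xi_1,\dots,\xi_{m-1}$ alone. A simple rule can be carried out with thresholds $0$ and $\infty$. Both classes are closed under minimum ($\wedge$) and maximum ($\vee$).

The number of locks conceded and the number of failed contacts are
$$L(\sigma)=\begin{cases}\zeta&\text{if }\zeta<\sigma,\\ n&\text{otherwise,}\end{cases}\qquad K(\sigma)=\zeta\wedge\sigma .$$
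For $z>0$ we call $zL+K$ the *loss* and define
$$\Phi_n(z)=\min_{\sigma\text{ simple}}E[zL(\sigma)+K(\sigma)].$$
Backward induction shows that the minimum is attained. Below, $C$ denotes constants that do not depend on the horizon.

The sequence $X$ is a symmetric random walk with continuous steps, conditioned on a positive first step. Sparre Andersen's theorem [14, Ch. XII] gives $P(\zeta>m)=2\binom{2m+2}{m+1}4^{-m-1}$. Hence
$$P(\zeta>m)\sim\frac{2}{\sqrt{\pi m}},\qquad E[\zeta\wedge m]\sim4\sqrt{\frac m\pi},\qquad E[\zeta;\zeta\le m]\sim2\sqrt{\frac m\pi}.\tag{1}$$
Since $X_m^2-2m$ is a martingale, for $m\ge1$,
$$E[X_{m\wedge\zeta}^2]=2+2E[m\wedge\zeta]\le C\sqrt m.\tag{2}$$

### A. Beliefs about the lag

Fix $d$ and the chaser's works $\xi_1,\dots,\xi_d$. Let $\pi_x$ be the law of $X_d$ given these works, $X_0=x\ge0$ and $\zeta>d$. Let $F_x$ be its distribution function, and put $Q_x(y)=\sup_s\pi_x([s,s+y])$. The next lemma says that the initial lag is forgotten.

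**Lemma 1.** *If $x,x'\in[0,y]$, then*
$$F_x(s-y)\le F_{x'}(s)\le F_x(s+y),\qquad \|\pi_x-\pi_{x'}\|_{TV}\le Q_x(y).\tag{3}$$
*Moreover, for $d\ge2$,*
$$E[Q_x(y);\zeta>d\mid X_0=x]\le Cy\,d^{-1/2}\,P(\zeta>d/2\mid X_0=x).\tag{4}$$

**Proof:** See Appendix A. ∎

### B. Best response against a leader that never quits

**Theorem 2 [Value of a chase].** *For every $z>0$ the limit*
$$\varphi(z)=\lim_{n\to\infty}\Phi_n(z)/\sqrt n$$
*exists. It is unchanged if the infimum is taken over all rules. Further:*

*(i) $\varphi$ is concave and continuously differentiable, with $\varphi'>0$ and $\varphi(0+)=0$. If rules $\sigma_n$ have expected loss $(\varphi(z)+o(1))\sqrt n$, then $E[L(\sigma_n)]/\sqrt n\to\varphi'(z)$.*

*(ii) $\sqrt z\,\varphi'(z)$ is non-decreasing.*

*(iii) The elasticity $e(z)=z\varphi'(z)/\varphi(z)$ satisfies*
$$\max\Big\{\frac12,\sqrt{\frac z{z+2}}\Big\}\le e(z)\le\frac{1+2z}{2+2z}.\tag{5}$$

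**Proof:** See Appendix A. ∎

Part (ii) is the scaling inequality. It limits how strongly a chaser reacts to a change in the value of the lead.

## IV. $M$ Lock Problem

In this section we consider sequences of strategies with $M\to\infty$, and we put $Y=(\log M)^2$. Then $M^ce^{-Y/2}\to0$ for every $c$. Every $\varepsilon$-game below has $\varepsilon\le M^{-3}$. Adding the required trembles to a deviation then changes its conditional utility by at most $\varepsilon M^2\le1/M$.

### A. Agents that are not far behind do not quit

Suppose agent $i$ has just contacted lock $k$. Its *lag* $G$ is its contact time minus the opponent's contact time for that lock. We set $G=-\infty$ if the opponent never contacts the lock, and $G=0$ at the start ($k=0$).

**Lemma 2.** *There is $\kappa>0$, depending only on the costs, such that the following holds in every NE of an $\varepsilon$-game with $M$ large. If $n=M-k\ge\sqrt M$ and an agent assigns probability at least $1/4$ to $\{G\le\kappa\sqrt n\}$, then its next threshold is at least $Y$.*

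**Proof:** Let $\alpha\le1/2$ and $\kappa=\sqrt\alpha$. Suppose a threshold $\theta<Y$ expires. Instead of quitting, the agent can make its next $\lceil\alpha n\rceil$ contacts whatever the flags, and then continue until a failure occurs.

By memorylessness, its lag after $l$ more contacts is at most $G+\theta+S_l$. Here $S$ is an independent centred walk with step variance two. On $\{G\le\kappa\sqrt n\}$ we have $G+\theta\le2\sqrt{\alpha n}$ for large $M$. Donsker's theorem and the reflection principle give, for large $n$,
$$P\big(S_l<-2\sqrt{\alpha n}\ \text{ for all }\alpha n\le l\le n\big)\ge c\sqrt\alpha,$$
with an absolute constant $c>0$.

When both events occur, the plan has at least $n/2$ successes. It never has more than $\alpha n+2$ failures. Its expected payoff is thus at least $c\sqrt\alpha\,w_in/8-\alpha n-2$. For a small fixed $\alpha$ this exceeds $\alpha n-2$, so quitting is not optimal. ∎

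Call a threshold strategy *steady* if its threshold is at least $Y$ at the start and after every success, whenever at least $\sqrt M$ locks remain. A success implies $G<0$. By Lemma 2, NE strategies of $\varepsilon$-games are steady.

### B. Best response against a threshold strategy

A *takeover* by $i$ at lock $k$ occurs when $i$ is first at $k$, and either $k=1$ or $j$ was first at $k-1$. Its *horizon* is $n=M-k+1$. It is *regular* if $j$ began its search for lock $k$ at most $Y/2$ earlier. Let $\mathcal G$ be the entire past of both agents at that instant, and let $W$ be the payoff of $i$ from the locks $k,\dots,M$.

Fix the strategies of $j$. The following bounds are required uniformly over the regular takeovers by $i$, whatever $i$ did earlier.

- A number $a$ is a *floor* for $i$ if some threshold strategy, started at the takeover, gives $E[W\mid\mathcal G]\ge an-o(M)$.
- A number $b$ is a *ceiling* for $i$ if every rate strategy gives $E[W\mid\mathcal G]\le bn+o(M)$.

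Clearly $w_i$ is a ceiling. The plan in the proof of Lemma 2 shows that $\alpha>0$ is a floor.

A takeover by $i$ starts a chase by $j$. Given $\mathcal G$, the remaining work $X_0$ of $j$ on lock $k$ and all later works are independent exponential variables. Let $\sigma$ be the number of contacts that $j$ would make from lock $k$ on, if it completed its current search and all these contacts failed. Given $\mathcal G$, this is a rule with $\sigma\ge1$.

We consider the following condition, where $0<\ell\le\ell'$. For every $\delta>0$, uniformly over the regular takeovers by $i$ with $n\ge\delta M$,
$$\ell-o(1)\le E[L(\sigma)\mid\mathcal G]/\sqrt n\le\ell'+o(1).\tag{6}$$

Let $R_i(\ell)$ be the unique $u\in(0,w_i)$ with
$$\nu_i\,\varphi(u/\nu_i)=(w_i-u)\,\ell .\tag{7}$$
The function $R_i$ is continuous and increasing.

Finally, let $\Gamma_i(u)$ be the following threshold strategy. At the start and after a success, use $\theta=\infty$. On falling behind, follow an optimal simple rule for $z=u/\nu_i$ and the horizon of that chase.

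**Theorem 3 [Best response].** *Suppose the strategies of $j$ are steady and satisfy (6). Then $R_i(\ell)$ is a floor for $i$, secured by $\Gamma_i(R_i(\ell))$, and $R_i(\ell')$ is a ceiling. The same two bounds hold for the whole game, with $n=M$.*

**Proof:** Replace by $\infty$ the thresholds of $j$ at the start and after each success, including that of the search under way. By steadiness and regularity, this affects a lock before the last $\lceil\sqrt M\rceil$ only if a remaining work of $j$ exceeds $Y/2$. The expected payoff of $i$ therefore changes by $O(\sqrt M)$, and we use the modified strategy.

Divide the locks into *phases*. A phase starts at the lock of a takeover and ends just before the lock of the next takeover, or at lock $M$. Write $\Lambda$ for the length of a phase, and $\tilde K$ for the number of failures of $i$ in a phase of $j$. The lengths sum to $n$, so for $u\in(0,w_i)$,
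$$W-un\le\sum_{\text{phases of }i}(w_i-u)\Lambda-\sum_{\text{phases of }j}(u\Lambda+\nu_i\tilde K).\tag{8}$$
Equality holds if $i$ never quits after a success.

A *cycle* is a phase of $i$ together with the following phase of $j$, if there is one. We sum (8) over cycles, stopping at the first takeover by $i$ that is irregular or has horizon below $\delta M$. An irregular takeover requires a work of $j$ above $Y/2$. So the omitted part has expected absolute value at most $\delta M+o(1)$. It remains to estimate one cycle that begins at a regular takeover with horizon $h\ge\delta M$.

*Floor.* Put $\rho=R_i(\ell)$, let $i$ use $\Gamma_i(\rho)$, and take $u<\rho$. The phase of $i$ has length $L(\sigma)$, so its expected contribution is at least $((w_i-u)\ell-o(1))\sqrt h$. The following chase has some horizon $h'\le h$. Its expected cost in (8) is at most
$$\nu_i\Phi_{h'}(\rho/\nu_i)\le\big((w_i-\rho)\ell+o(1)\big)\sqrt h .$$
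The cycle has non-negative expectation for large $M$. Hence $E[W\mid\mathcal G]\ge un-\delta M-o(M)$. Now let $u\uparrow\rho$ and $\delta\downarrow0$.

*Ceiling.* Let $i$ use any rate strategy, and take $R_i(\ell')<u<w_i$. Lowering its rate only delays the contacts of $i$. Thus its own phase has $\Lambda\le L(\sigma)$, with expected contribution at most $((w_i-u)\ell'+o(1))\sqrt h$. By Markov's inequality, with probability $1-o(1)$ a phase of $j$ follows, with horizon $h'\ge h-h^{3/4}$.

In that phase, let $\sigma'$ be the number of contacts that $i$ would make if all of them failed. This is a rule in terms of the remaining works of $i$, with $\sigma'=0$ if $i$ has quit. Delays cannot bring a takeover forward, so $\Lambda\ge L(\sigma')$ and $\tilde K\ge K(\sigma')$. By Theorem 2 the expected cost is at least $(\nu_i\varphi(u/\nu_i)-o(1))\sqrt h$.

Since $u>R_i(\ell')$, the cycle has non-positive expectation for large $M$. Let $u\downarrow R_i(\ell')$ and $\delta\downarrow0$.

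The whole game differs only in that it may open with a phase of $j$. That phase contributes at most $0$ to (8), and under $\Gamma_i(\rho)$ its expected contribution is at least $-C\sqrt M$. ∎

### C. Chases at equilibrium

The next result goes the other way, from bounds on the value of a takeover to behaviour.

**Theorem 4 [Equilibrium chase].** *Consider NE of $\varepsilon$-games. If $a>0$ is a floor and $b$ is a ceiling for agent $j$, then its strategies satisfy (6) with $\ell=\varphi'(b/\nu_j)$ and $\ell'=\varphi'(a/\nu_j)$.*

**Proof:** See Appendix B. ∎

### D. Nash Equilibrium

**Theorem 5 [Nash Equilibrium].** *Consider the game of Section II, with $\nu_1,\nu_2\in(0,1)$. The system*
$$\nu_1\varphi\Big(\frac{v_1}{\nu_1}\Big)=(w_1-v_1)\,\varphi'\Big(\frac{v_2}{\nu_2}\Big),\qquad \nu_2\varphi\Big(\frac{v_2}{\nu_2}\Big)=(w_2-v_2)\,\varphi'\Big(\frac{v_1}{\nu_1}\Big)\tag{9}$$
*has exactly one solution with $0<v_i<w_i$. As $M\to\infty$, uniformly over all perfect equilibria in threshold strategies:*

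*(i) $U^i=v_iM+o(M)$ for $i=1,2$;*

*(ii) no agent gains more than $o(M)$ by deviating to any rate strategy.*

*The pair $(\Gamma_1(v_1),\Gamma_2(v_2))$ also satisfies (i) and (ii).*

**Proof:** Put $\Psi_i(s)=R_i(\varphi'(s/\nu_j))$. This function is continuous and non-increasing, and (9) reads $v_i=\Psi_i(v_j)$. We claim that
$$1\le\frac{\Psi_i(s)}{\Psi_i(s')}<\frac{s'}s\qquad\text{for }0<s<s'.\tag{10}$$
Write $u=\Psi_i(s)$ and $u'=\Psi_i(s')$. The claim is clear if $u=u'$. If $u>u'$, then
$$\sqrt{\frac u{u'}}\le\frac{\varphi(u/\nu_i)}{\varphi(u'/\nu_i)}=\frac{w_i-u}{w_i-u'}\cdot\frac{\varphi'(s/\nu_j)}{\varphi'(s'/\nu_j)}<\sqrt{\frac{s'}s}.$$
The three steps use $e\ge1/2$, equation (7) and Theorem 2(ii). This proves (10). Applying (10) to both agents shows that (9) has at most one solution.

Now fix any sequence of NE of $\varepsilon$-games with $M\to\infty$ and $\varepsilon\le M^{-3}$. Let $a_i$ be the supremum of the floors of $i$, and $b_i$ the infimum of its ceilings. A takeover at lock $1$ shows that no floor exceeds a ceiling, so $0<a_i\le b_i\le w_i$. Theorems 3 and 4, with the continuity of $\Psi_i$, give
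$$\Psi_i(b_j)\le a_i\le b_i\le\Psi_i(a_j).$$

By (10), $b_i/a_i\le b_j/a_j$, with strict inequality if $a_j<b_j$. This holds for both choices of $i$. Hence $a_i=b_i$ for both agents, and the common values $v_i$ solve (9).

Condition (6) now holds with $\ell=\ell'=\varphi'(v_j/\nu_j)$. By Theorem 3, agent $i$ can secure $v_iM-o(M)$, and no rate strategy gives it more than $v_iM+o(M)$. This proves (i) and (ii) along the sequence.

The sequence was arbitrary, so the errors are uniform over all NE with $\varepsilon\le M^{-3}$. They pass to perfect equilibria by the weak continuity established in Section II.

Finally, $\Gamma_j(v_j)$ is steady. By Theorem 2(i) it satisfies (6) with $\ell=\ell'=\varphi'(v_j/\nu_j)$. Theorem 3 gives the last assertion. ∎

With a common cost $\nu$, the largest possible total utility is $(1-\nu)M$. It is attained when one agent searches alone.

**Theorem 6 [One-third law].** *In Theorem 5 let $\nu_1=\nu_2=\nu$ and $w=1-\nu$. Then $v_1=v_2=v$, and*
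$$\frac w3\le v\le\frac{2-5\nu+\sqrt{4-4\nu+9\nu^2}}{8}<\frac w2 .$$
*Thus $1-2v/w$, the limiting share of the surplus lost in any perfect equilibrium, lies in $(0,1/3]$. It tends to $1/3$ as $\nu\to1$ and to $0$ as $\nu\to0$.*

**Proof:** Uniqueness gives $v_1=v_2$. With $z=v/\nu$, equation (9) becomes
$$\frac v{w-v}=e(z).$$
The bound $e\ge1/2$ gives $v\ge w/3$. The upper bound in (5) gives $4v^2+(5\nu-2)v-\nu w\le0$. The positive root of this quadratic is the displayed bound. It is below $w/2$, because the quadratic equals $\nu w/2>0$ there.

As $\nu\to1$ we have $z\le w/\nu\to0$, so $e(z)\to1/2$ by (5). As $\nu\to0$ we have $z\ge w/(3\nu)\to\infty$, so $e(z)\to1$. ∎

**Remarks:** a) For $\nu=1/2$ the theorem gives $0.166<v<0.196$. b) Both $v_i$ are positive, so no cost advantage within $(0,1)$ lets one agent exclude the other in a perfect equilibrium. c) Under the rule of [1], [2], the loser of the first lock stops after one failed contact. With overtaking and a common cost, the loss grows linearly in $M$.

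## V. Extensions and Future work

Unequal maximal rates are much simpler. Suppose agent 1 is strictly faster, with both maximal rates fixed. If it always searches at full rate, it loses lock $k$ with a probability that is exponentially small in $k$. So it can secure $w_1M-C$. In any NE it must then win at least $M-C/w_1$ locks on average, and agent 2 earns $O(1)$.

We have not shown that the equilibrium is unique for a fixed $M$, and we make no claim about NE that are not perfect. For unrestricted rate control, Theorem 5 gives equilibria up to $o(M)$. Whether all exact perfect equilibria of that larger game have the same limit remains open. So do the cases of a binding deadline and of three or more agents.

## Conclusions

We studied long two-agent acquisition games with equal speeds and no deadline, in which every lock is rewarded and overtaking is allowed. Although strategies and beliefs may depend on whole private histories, all perfect threshold equilibria have the same limiting payoffs per lock. These payoffs are determined by a single chase problem. With a common cost, competition wastes at most one third of the surplus in the limit, and this bound is sharp.

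## References

[1] V. Kavitha, M. Maheshwari and E. Altman, "Acquisition games with partial-asymmetric information," arXiv:1909.06633, 2019.

[2] V. Singh and V. Kavitha, "Asymmetric information acquisition games," arXiv:2009.02053, 2020.

[3] C. Harris and J. Vickers, "Racing with uncertainty," *Rev. Econ. Stud.* 54, 1987.

[4] K. Konrad and D. Kovenock, "Multi-battle contests," *Games Econ. Behav.* 66, 2009.

[5] S. Deng, Q. Fu, J. Li and Z. Wu, "On rent dissipation in dynamic multi-battle contests," arXiv:2604.20192, 2026.

[6] F. Gul and W. Pesendorfer, "The war of information," *Rev. Econ. Stud.* 79, 2012.

[7] G. Gieczewski, "Evolving wars of attrition," *J. Econ. Theory* 224, 2025.

[8] P. Kocourek, "Revealing private information in a patent race," CERGE-EI Working Paper 693, 2021.

[9] P. Milgrom and J. Roberts, "Rationalizability, learning, and equilibrium in games with strategic complementarities," *Econometrica* 58, 1990.

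[10] B. Mallein and P. Miłoś, "Brownian motion and random walk above quenched random wall," arXiv:1507.08578.

[11] R. Selten, "Reexamination of the perfectness concept for equilibrium points in extensive games," *Int. J. Game Theory* 4, 1975.

[12] P. Milgrom and R. Weber, "Distributional strategies for games with incomplete information," *Math. Oper. Res.* 10, 1985.

[13] I. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.* 3, 1952.

[14] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.

[15] S. Karlin, *Total Positivity*, Stanford University Press, 1968.

[16] E. Bolthausen, "On a functional central limit theorem for random walks conditioned to stay positive," *Ann. Probab.* 4, 1976.

[17] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.* 56, 1960.

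## Appendix A: Proofs related to One Chase Problem

**Proof of Lemma 1:** Given $\xi_l$, one step of $X$ has kernel $e^{s'-s-\xi_l}1_{\{s'<s+\xi_l\}}$. This kernel is totally positive of order two, so it preserves the likelihood ratio order [15]. Conditioning both laws on $[0,\infty)$ also preserves the order. So does conditioning the larger law on $[0,\infty)$ and the smaller on $[-c,\infty)$, for $c\ge0$.

Let $x\le x'$ and $c=x'-x$. By induction, $\pi_x\le\pi_{x'}$ in likelihood ratio order. The walk started from $x'$, shifted down by $c$, is the walk started from $x$ and killed below $-c$. Hence $\pi_{x'}$ shifted down by $c$ is smaller than $\pi_x$. Therefore
$$F_{x'}(s)\le F_x(s)\le F_{x'}(s+c).$$
For laws ordered in likelihood ratio, the total variation distance equals $\sup_s|F_x(s)-F_{x'}(s)|$. This gives (3), with $x$ and $x'$ in either order.

For (4), keep only the requirement of survival up to step $\lfloor d/2\rfloor$. The sum of the last $\lceil d/2\rceil$ variables $\eta_l$ is independent of this event and has density at most $C/\sqrt d$. So for every $s$,
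$$P(\zeta>d,\ X_d\in[s,s+y]\mid X_0=x,\xi)\le Cy\,d^{-1/2}P(\zeta>d/2\mid X_0=x,\xi).$$
Take the supremum over $s$, then the expectation over $\xi$. ∎

**Proof of Theorem 2:**

*Step 1: reduction to a finite grid.* Fix an integer $p\ge2$ and let $n$ be large. Put $m=\lfloor n/p\rfloor$ and $r=\lfloor n/p^5\rfloor$. The grid consists of the points $\lfloor ln/p^2\rfloor$ with $p<l\le p^2$. Let $\Phi^p_n$ be the least expected loss of a simple rule that takes values in the grid and ignores $\xi_1,\dots,\xi_r$. Let $\Phi_n^{\rm all}$ be the infimum over all rules. We claim that
$$\Phi^{\rm all}_n\le\Phi_n\le\Phi^p_n\le\Phi^{\rm all}_n+C\sqrt{n/p},\tag{11}$$
where $C$ depends only on $z$. Only the last inequality needs proof.

Given a rule $\sigma$, let $\sigma'$ be the smallest grid point strictly above $\sigma$, or $n$ if $\sigma=n$. This does not increase $L$. By (1), it increases $E[K]$ by at most
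$$E[\zeta\wedge2m]+(n/p^2+1)P(\zeta>m)\le C\sqrt{n/p}.$$
At a grid point $g$, the event $\{\sigma'>g\}$ does not depend on $\xi_g,\xi_{g+1},\dots$.

On $\{\zeta\le m\}$ all grid rules have the same loss. On $\{\zeta>m\}$, condition on the seed, $X_0$, $\xi_1,\dots,\xi_m$ and $\eta_1,\dots,\eta_r$. Then $X_m$ has the law $\pi_{X_r}$ of Lemma 1, built from $\xi_{r+1},\dots,\xi_m$.

Let $\sigma''$ be the grid rule that continues after step $m$ as would be optimal if $X_m$ had law $\pi_0$. Backward induction defines it measurably. It is simple and ignores $\xi_1,\dots,\xi_r$. Losses are at most $(z+1)n$. By (3) and (4), the expected loss of $\sigma''$ therefore exceeds that of $\sigma'$ by at most
$$2(z+1)n\,E[Q_{X_r}(X_r);\zeta>m]\le\frac{Cn}{\sqrt m}\,E[X_r;\zeta>m/2].$$
By Cauchy–Schwarz, (1) and (2), the last expectation is at most $C(r/m)^{1/4}\le C/p$. This proves (11).

*Step 2: convergence for fixed $p$.* By (1), both $(z+1)E[\zeta;\zeta\le r]/\sqrt n$ and $\sqrt n\,P(\zeta>r)$ converge. It suffices to show that the least expected loss given $\zeta>r$, divided by $n$, converges.

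The rescaled endpoint of a centred finite-variance walk conditioned to stay positive converges to the Rayleigh law [16]. So, given $\zeta>r$, the variable $X_r/\sqrt n$ has an atomless limit law. It is independent of the later works.

Let $\omega_n$ be the interpolated path of the centred sums of $\xi_{r+1},\xi_{r+2},\dots$, with time scaled by $n$ and space by $\sqrt n$. Let $Z^n_l(\omega_n)$ be the conditional expected loss of stopping at the $l$-th grid point, divided by $n$. It is bounded and depends only on the path before that point.

For deterministic paths $\omega_n\to\omega$ uniformly, $Z_l^n(\omega_n)$ converges to a limit $Z_l(\omega)$. This follows from Donsker's theorem for the $\eta$'s. Indeed, for a continuous $f$, the first time at which $x+f$ is negative is monotone in $x$. For all but countably many $x$, this time is therefore continuous at $(x,f)$ and is not a limiting grid point.

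The least loss is given by the finite recursion
$$V^n_{p^2}=Z^n_{p^2},\qquad V^n_l=\min\big\{Z^n_l,\ E[V^n_{l+1}\mid\text{path before the $l$-th grid point}]\big\}.$$
Convergence along uniformly convergent paths passes from $V^n_{l+1}$ to $V^n_l$, by Donsker's theorem for the $\xi$'s and the extended continuous mapping theorem. For the same reason $E[V^n_{p+1}]$ converges. Thus $\Phi^p_n/\sqrt n$ converges. Letting $p\to\infty$ in (11) shows that $\Phi_n/\sqrt n$ and $\Phi^{\rm all}_n/\sqrt n$ have a common limit $\varphi$.

*Step 3: first properties.* The function $\varphi$ is a limit of concave functions, so it is concave. By (1), the constant rule $\sigma=\lceil nz/(z+2)\rceil$ gives
$$\varphi(z)\le\frac4{\sqrt\pi}\sqrt{z(z+2)}.\tag{12}$$
In particular $\varphi(0+)=0$.

Let $\sigma_n$ be as in (i), and let $\ell$ be a limit point of $E[L(\sigma_n)]/\sqrt n$. Using the same rules at $z'$ gives $\varphi(z')\le\varphi(z)+(z'-z)\ell$ for all $z'>0$. So $\ell=\varphi'(z)$ wherever $\varphi$ is differentiable. Since $L\ge\zeta\wedge n$, we also have $\ell\ge4/\sqrt\pi$.

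*Step 4: the scaling inequality.* Let $z<z'=\lambda z$ be points of differentiability, and put $n^*=\lceil\lambda n\rceil$. Let $\tau'$ be an optimal simple rule for $(n,z')$, and $\tau$ one for $(n^*,z)$. Put $B=\{\tau\le\zeta<\tau'\}$ and
$$\Delta=E[K(\tau')-K(\tau\wedge\tau')]=E[K(\tau\vee\tau')-K(\tau)].$$
Compare $\tau'$ with $\tau\wedge\tau'$ in the first problem, and $\tau$ with $\tau\vee\tau'$ in the second. Optimality gives
$$E[z'(n-\zeta);B]\ge\Delta\ge E[z(n^*-\zeta);B].$$
But $z(n^*-\zeta)\ge z'n-z\zeta>z'(n-\zeta)$. Hence $P(B)=0$.

Let $L'$ and $L$ be the numbers of locks conceded by $\tau'$ and $\tau$ in their own problems. Almost surely, either $L'=L=\zeta$ or $L'=n$. In both cases $L'\ge(n/n^*)L$. By Step 3,
$$\varphi'(z')\ge\lambda^{-1/2}\varphi'(z).$$
The derivative of the concave function $\varphi$ therefore has no jumps. So $\varphi$ is continuously differentiable, and (i) and (ii) follow.

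*Step 5: elasticity.* By (ii),
$$\varphi(z)=\int_0^z\varphi'(s)\,ds\le\sqrt z\,\varphi'(z)\int_0^z\frac{ds}{\sqrt s}=2z\varphi'(z).$$
The other lower bound in (5) follows from (12) and $\varphi'\ge4/\sqrt\pi$.

For the upper bound, let $\tau$ be an optimal simple rule for $(n,z)$. Put $n'=\lceil\lambda n\rceil$ with $0<\lambda<1$. Using $\tau\wedge n'$ at horizon $n'$ gives
$$\Phi_{n'}(z)\le\Phi_n(z)-z(n-n')P(\tau\le\zeta).$$
Letting $n\to\infty$ and then $\lambda\uparrow1$, we get $\limsup_n\sqrt n\,P(\tau\le\zeta)\le\varphi(z)/(2z)$. Since $L\le K+n1_{\{\tau\le\zeta\}}$,
$$(1+z)E[L]\le\Phi_n(z)+nP(\tau\le\zeta).$$
Therefore $(1+z)\varphi'(z)\le(1+1/(2z))\varphi(z)$, which is the upper bound in (5). ∎

## Appendix B: $M$ lock proofs

**Proof of Theorem 4:** Write $\nu=\nu_j$. Choose $\gamma=\gamma_M\to0$ with $\gamma\ge M^{-1/4}$, such that $\gamma M$ bounds the errors in the floor $a$ and the ceiling $b$. Put $d=\lceil\gamma M\rceil$.

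Fix a regular takeover by $i$ at lock $k$, with horizon $n\ge\delta M$. Then $d=o(n)$. Below, $P$ and $E$ refer to the chase problem given $\mathcal G$. The *beliefs* of $j$ are computed from its own history and the equilibrium strategy of $i$. All estimates are uniform in the takeover. We discard the event $\{X_0>Y/2\}$, which has probability $e^{-Y/2}$. Off this event, the search of $j$ for lock $k$ lasts at most $Y$.

*Step 1: beliefs.* Suppose $j$ has failed at the locks $k,\dots,k+m$, with $m\le d$. We claim that its belief about its lag is within $Me^{-Y}$, in total variation, of a mixture of the laws $\pi_x$ with $x\in[0,Y]$. These laws are built from $\xi_1,\dots,\xi_m$.

Agent $j$ was first at lock $k-1$ (or $k=1$) and failed at lock $k$. So it knows that $i$ reached lock $k$ during its own search for that lock. Its lag at lock $k$ thus lies in $[0,Y]$, whatever its earlier history.

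Condition on the play of both agents through lock $k$ and on $\xi_1,\dots,\xi_m$. The next $m$ contacts of $j$ fail exactly when the lag walk stays positive and $i$ makes the corresponding contacts. By steadiness, the second requirement follows from the first when $\eta_1,\dots,\eta_m\le Y$.

The events "the walk stays positive" and "$\eta_1,\dots,\eta_m\le Y$" are both decreasing in $\eta$. Decreasing events of independent variables are positively correlated [17]. So, given the first event, the second has probability at least $1-Me^{-Y}$. The claim follows.

*Step 2: early quitting is negligible.* We show that
$$P(\sigma\le\zeta\wedge d)=o(n^{-1/2}).\tag{13}$$
On this event, $j$ quits after failing at some lock $k+m$ with $m<d$ and $\zeta>m$. Unless one of its works exceeds $Y$, it used a threshold below $Y$.

By Lemma 2, its belief then gives probability above $3/4$ to a lag greater than $\kappa\sqrt{n-m-1}$. By Step 1, some $\pi_x$ with $x\in[0,Y]$ gives that event probability above $1/2$. By (3), for large $M$,
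$$\pi_{X_0}\big((\kappa\sqrt n/2,\infty)\big)>1/2.\tag{14}$$

Let $m^*$ be the first $m$ at which (14) holds. The event $\{m^*=m\}$ is determined by $X_0,\xi_1,\dots,\xi_m$. Therefore
$$
\begin{aligned}
P(m^*<d,\ \zeta>m^*)&\le2P\big(m^*<d,\ \zeta>m^*,\ X_{m^*}>\kappa\sqrt n/2\big)\\
&\le2P\Big(\max_{m\le d\wedge\zeta}X_m>\kappa\sqrt n/2\Big)\le\frac{C\sqrt d}{n}.
\end{aligned}
$$
The last step uses Doob's inequality and (2). Since $d=o(n)$, this proves (13).

*Step 3: two deviations.* For rules $\sigma_1\le\sigma_2$ define
$$D_u(\sigma_1,\sigma_2)=u(n-\zeta)1_{\{\sigma_1\le\zeta<\sigma_2\}}-\nu(\zeta\wedge\sigma_2-\zeta\wedge\sigma_1).$$
This is the decrease in $uL+\nu K$ when $\sigma_1$ is prolonged to $\sigma_2$. We claim that, uniformly over simple rules $\tau>d$,
$$E[D_b(\sigma\wedge\tau,\sigma)]\ge-o(\sqrt n),\qquad E[D_a(\sigma,\sigma\vee\tau)]\le o(\sqrt n).\tag{15}$$

On $A=\{\sigma>d,\ \zeta>d\}$, agent $j$ reaches lock $k+d$ with only failures in this chase. At that epoch it has two deviations:

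1. Shorten the chase to $\sigma\wedge\tau$.
2. Prolong the chase to $\sigma\vee\tau$, and switch to its floor strategy if a takeover occurs in the added part.

In all other respects it follows its equilibrium strategy. Neither deviation, with trembles added, is profitable.

The later works of $i$ are independent of the history of $j$ and of its current lag. Except with probability $Me^{-Y/2}$, they are all at most $Y/2$. In that case, before the last $\lceil\sqrt M\rceil$ locks, $i$ does not quit while leading and a takeover by $j$ is regular. The last $\lceil\sqrt M\rceil$ locks affect payoffs by $O(\sqrt M)$.

A regular takeover at lock $k+\zeta$ is worth at most $b(n-\zeta)+\gamma M$ under equilibrium play. It is worth at least $a(n-\zeta)-\gamma M$ under the floor strategy. Hence, under the belief of $j$, the expectation of $D_b(\sigma\wedge\tau,\sigma)$ is at least $-C\gamma M$, and that of $D_a(\sigma,\sigma\vee\tau)$ is at most $C\gamma M$.

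Given the history of $j$, these expectations depend on the belief only through the law of the current lag. Under $P$ that law is $\pi_{X_0}$. We have $|D_u|\le Cn$. By Step 1 and (3), replacing the belief by $\pi_{X_0}$ costs at most $Cn(Q_{X_0}(Y)+Me^{-Y})$.

Now integrate over $A$. By (1) and (4), the total error is at most
$$\frac{C\gamma M}{\sqrt d}+\frac{CnY}{d}+o(1)\le C\sqrt{\gamma M}+CM^{1/4}Y=o(\sqrt n).$$
Off $A$, the first variable in (15) vanishes. The second vanishes off $A$ unless $\sigma\le\zeta\wedge d$, and by (13) this event contributes $o(\sqrt n)$. This proves (15).

*Step 4: comparison with optimal rules.* Fix $b'>b$. Let $\tau$ be the maximum of $d+1$ and an optimal simple rule for $z=b'/\nu$. By (1), its expected loss is $(\varphi(b'/\nu)+o(1))\sqrt n$. Since $\sigma\vee\tau$ is a rule, Theorem 2 gives
$$E[D_{b'}(\tau,\sigma\vee\tau)]\le o(\sqrt n).$$
We have $D_u(\tau,\sigma\vee\tau)=D_u(\sigma\wedge\tau,\sigma)$ for every $u$. Subtracting the first inequality of (15) gives
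$$(b'-b)\,E[n-\zeta;\ \tau\le\zeta<\sigma]\le o(\sqrt n).$$
Also $L(\tau)-L(\sigma)\le(n-\zeta)1_{\{\tau\le\zeta<\sigma\}}$. By Theorem 2(i),
$$E[L(\sigma)]\ge\big(\varphi'(b'/\nu)-o(1)\big)\sqrt n .$$

Next fix $0<a'<a$, and define $\tau$ in the same way for $z=a'/\nu$. Theorem 2 gives $E[D_{a'}(\sigma\wedge\tau,\tau)]\ge-o(\sqrt n)$. We have $D_u(\sigma\wedge\tau,\tau)=D_u(\sigma,\sigma\vee\tau)$, so the second inequality of (15) gives
$$(a-a')\,E[n-\zeta;\ \sigma\le\zeta<\tau]\le o(\sqrt n).$$
Hence $E[L(\sigma)]\le(\varphi'(a'/\nu)+o(1))\sqrt n$.

Finally let $b'\downarrow b$ and $a'\uparrow a$. The continuity of $\varphi'$ gives (6). ∎
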